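# Line shapes in the crossover between regularity and the GUE: on the accuracy of the Breit–Wigner form

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompted by the exact local level density of Guhr and Müller–Groeling, we ask how well this quantity can be described by a smooth line. The Hamiltonian is a fixed diagonal matrix plus $\alpha$ times a GUE matrix, and only the latter is averaged over. For a prescribed line shape and $\alpha\to0$, we bound the $L^1$ error from below, uniformly in the level number and the diagonal matrix. The error stays away from zero unless the shape is freely infinitely divisible. In that case it is asymptotically at least $\alpha^2$ times an explicit functional of the shape. We construct spectra attaining this bound whenever the unperturbed level density associated with the shape lies between two positive constants. For a Breit–Wigner line of full width $\Gamma$, the smallest possible error is $(2/\pi+o(1))\,\alpha^2/\Gamma^2$, and a long picket fence achieves it.

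## I. Introduction

A simple state coupled to a complicated background spreads its strength over many eigenstates. The resulting profile is called the strength function in nuclear physics and the local density of states in condensed matter physics. Its standard description is the Breit–Wigner, or Lorentzian, line [1,2]. For random matrices with a strong diagonal, this form was found numerically and by saddle point methods in work on two interacting particles in a disordered chain [3].

Guhr and Müller–Groeling [4] went beyond the saddle point approximation. For an arbitrary fixed diagonal matrix $H^{(0)}$ with a GUE admixture of strength $\alpha$, they expanded the local level density exactly at finite level number $N$. They obtained a Gaussian for very weak admixture and expected a Lorentzian once the levels overlap, that is, once the ratio $\lambda=\alpha/D$ to the level spacing $D$ is large. The width is then $\Gamma=\pi\alpha^2/D$ [5]. Their expansion does not show how accurate the smooth description becomes. Since $H^{(0)}$ contains arbitrarily many free parameters, one might hope to cancel the corrections by choosing it well.

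Much is known about the smooth approximation itself. It is governed by Pastur's equation [6], whose geometry was worked out by Biane [7], and it describes the profile of the eigenvectors [8]. Recent work on models of this type includes Ref. [9]. Oscillating corrections to the *total* density are known explicitly for particular spectra, notably the pure GUE [10] and the picket fence [11]. These are the closest precursors of our result. We know of no earlier lower bound on the error of the *local* density that holds for every $H^{(0)}$.

Here we derive such a bound. For the Lorentzian we find that, as $\alpha/\Gamma\to0$,

$$
\inf_{N,\,H^{(0)},\,m}\ \int\left|R_{1m}(x,\alpha)-\frac{\Gamma/2\pi}{x^2+\Gamma^2/4}\right|dx=\left(\frac2\pi+o(1)\right)\frac{\alpha^2}{\Gamma^2}, \tag{1.1}
$$

where $R_{1m}$ is the GUE average of the local density of the $m$-th state at fixed $H^{(0)}$. The mechanism is that the line shape determines the coarse features of $H^{(0)}$. These in turn fix the amplitude and wavelength of a ripple on the line. To leading order, the remaining freedom only shifts the phase of the ripple.

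Section II introduces the model and an exact formula for the slope of the local density. The lower bound for a general line shape is proved in Sec. III, and spectra attaining it are constructed in Sec. IV. Section V discusses the scope of the results.

## II. Model and Outline of Method

We define the error in Sec. II A, collect the properties of the saddle point equation in Sec. II B, and factorize the slope in Sec. II C.

### A. Local Level Density

Let

$$
H=H^{(0)}+\alpha H^{(1)},\qquad H^{(0)}=\mathrm{diag}(a_1,\dots,a_N),\qquad t=\alpha^2/2 . \tag{2.1}
$$

The $a_j$ are fixed real numbers, not necessarily distinct. The Hermitian matrix $H^{(1)}$ has density proportional to $\exp(-\mathrm{tr}\,H^{(1)2})$, and $\langle\cdot\rangle$ denotes its average. We call $(N,H^{(0)},m)$ a *configuration*. Its local level density is

$$
R(x)=R_{1m}(x,\alpha)=\langle\delta(x-H)_{mm}\rangle .
$$

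For a probability density $f$ we put

$$
\Delta(f,t)=\inf\int|R(x)-f(x)|\,dx, \tag{2.2}
$$

with the infimum over all configurations. We keep $f$ fixed and let $t\to0$. The width of the line is thus the unit of energy, and this is the regime of strongly overlapping levels. For the Lorentzian, $\lambda=\Gamma/\pi\alpha\to\infty$.

### B. On the Saddle Point Equation

For a probability measure $\mu$ and $z$ in the upper half plane $\mathbb C^+$, let

$$
G(z)=\int\frac{\mu(dx)}{z-x},\qquad \omega(z)=\frac1{G(z)}\in\mathbb C^+ .
$$

We call $\mu$ *admissible* if there is an analytic function $\Phi$ on $\mathbb C^+$ with $\mathrm{Im}\,(\Phi(w)-w)\le0$ and

$$
\Phi(\omega(z))=z\qquad(z\in\mathbb C^+). \tag{2.3}
$$

By a theorem of Bercovici and Voiculescu [12], these are exactly the freely infinitely divisible laws. Since $\omega(iy)/iy\to1$ as $y\to\infty$, the Nevanlinna representation reads

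$$
\Phi(w)=w+c_0+\int\left(\frac1{w-b}+\frac b{1+b^2}\right)\nu(db), \tag{2.4}
$$

with $c_0$ real and $\nu$ a positive measure that integrates $1/(1+b^2)$. A configuration defines a function of the same form,

$$
\Phi_t(w)=w+a_m+t\sum_{j=1}^N\frac1{w-b_j},\qquad b_j=a_j-a_m . \tag{2.5}
$$

Thus $\nu/t$ plays the role of the unperturbed level density.

For any function of the form (2.4), put $S(w)=\int|w-b|^{-2}\nu(db)$ and $v=\mathrm{Im}\,w$. Direct computation and the Cauchy–Schwarz inequality give

$$
\mathrm{Im}\,\Phi=v(1-S),\qquad \mathrm{Re}\,\Phi'=1-S+2v^2\int\frac{\nu(db)}{|w-b|^4}, \tag{2.6}
$$

$$
\left|\frac{\Phi(w)-\Phi(w')}{w-w'}-1\right|^2\le S(w)S(w'). \tag{2.7}
$$

Hence, for $z\in\mathbb C^+$, the equation $\Phi(w)=z$ has at most one solution in $\mathbb C^+$. Where $S\le1$ we also have $|\Phi'-1|\le1$. The inverse function therefore satisfies

$$
\mathrm{Re}\,\omega'\ge\tfrac12 \tag{2.8}
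$$

wherever it is differentiable.

For admissible $\mu$, let $U$ be the set of real $x$ for which $\Phi(w)=x$ has a solution in $\mathbb C^+$. At such a solution $S=1$, so $\mathrm{Re}\,\Phi'>0$. By uniqueness, the local inverse of $\Phi$ continues $\omega$ analytically through $x$. Thus $U$ is open, and on $U$ the measure $\mu$ has the positive analytic density

$$
f=-\frac1\pi\mathrm{Im}\,G=\frac{v|G|^2}{\pi},\qquad v(x)=\mathrm{Im}\,\omega(x). \tag{2.9}
$$

If $\mu$ is absolutely continuous, then $\omega(x+i0)\in\mathbb C^+$ almost everywhere on $\{f>0\}$. In that case $U=\{f>0\}$ up to a null set.

We shall use the following result of Biane [7]. A function of the form (2.5) maps the closure of $\{w\in\mathbb C^+:S(w)<1\}$ homeomorphically onto the closed upper half plane. We call the inverse $\omega_t$ and define $G_t$, $f_t$ and $v_t$ from it as above. Because $\Phi_t$ is rational, $\omega_t$ is analytic on the real line except at finitely many algebraic branch points. The curve $\omega_t(\mathbb R)$ avoids the poles $b_j$ and coincides with the real axis far from the origin.

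### C. Factorization of the Slope

Let $p(z)=\prod_j(z-a_j)$. Brézin and Hikami [13] showed that

$$
\langle\mathrm{tr}\,e^{sH}\rangle=\frac{e^{ts^2/2}}{ts}\oint\frac{dz}{2\pi i}\,e^{sz}\,\frac{p(z+ts)}{p(z)},
$$

where the contour surrounds all $a_j$ counterclockwise. We differentiate with respect to $a_m$ and write $p_\pm(z)=(z-a_m)^{\pm1}p(z)$. This yields

$$
s\int e^{sx}R(x)\,dx=e^{ts^2/2}\oint\frac{dz}{2\pi i}\,e^{sz}\,\frac{p_-(z+ts)}{p_+(z)} . \tag{2.10}
$$

With $g_t$ the centered Gaussian density of variance $t$, define

$$
P(x)=\int g_t(y)\,p_-(x+iy)\,dy,\qquad Q(x)=\oint\frac{dz}{2\pi i}\,\frac{g_t(x-z)}{p_+(z)} . \tag{2.11}
$$

Since $P=\exp(-t\partial^2/2)\,p_-$, we have

$$
\int e^{sx}P(x)g_t(x-z)\,dx=e^{sz+ts^2/2}\,p_-(z+ts).
$$

The right hand side of (2.10) is therefore $\int e^{sx}PQ\,dx$. Fourier inversion gives, for every configuration and every $t>0$,

$$
R'(x)=-P(x)\,Q(x). \tag{2.12}
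$$

Bleher and Kuijlaars [14, Eq. (2.17)] express the slope of the total density as a sum of such products. Equation (2.12) identifies each summand as the slope of one local density.

## III. Lower Bound for Arbitrary Spectra

In Sec. III A we recover the limit of $\Phi_t$ from the line shape. We evaluate (2.12) in Sec. III B and combine the two steps in Sec. III C.

### A. Possible Line Shapes

We use the standard resolvent method [15], with estimates independent of $N$ and $H^{(0)}$. Fix $z$ with $y=\mathrm{Im}\,z>0$, and let

$$
T=(z-H)^{-1},\qquad \Omega=z-t\langle\mathrm{tr}\,T\rangle .
$$

Then $\mathrm{Im}\,\Omega=y+ty\langle\mathrm{tr}\,T^\dagger T\rangle$. Gaussian integration by parts gives

$$
(\Omega-H^{(0)})\langle T\rangle=1+t\big\langle(\mathrm{tr}\,T-\langle\mathrm{tr}\,T\rangle)\,T\big\rangle . \tag{3.1}
$$

For a fixed matrix $B$, the Gaussian Poincaré inequality states that $\mathrm{Var}(\mathrm{tr}\,BT)\le t\langle\|TBT\|_{\rm HS}^2\rangle$. In particular,

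$$
\mathrm{Var}(\mathrm{tr}\,BT)\le\|B\|^2y^{-3}\,\mathrm{Im}\,\Omega,\qquad \mathrm{Var}\,T_{mm}\le ty^{-4}.
$$

We take the $mm$ element of (3.1). We also multiply (3.1) by $t(\Omega-H^{(0)})^{-1}$ and take the trace. With $w_t=\Omega-a_m$, the two operations yield

$$
\big|w_t\langle T_{mm}\rangle-1\big|\le t^{3/2}y^{-7/2}|w_t|^{1/2},\qquad |\Phi_t(w_t)-z|\le t^2y^{-3}. \tag{3.2}
$$

Suppose that $t\to0$ along a sequence of configurations, and that $R$ converges weakly to a probability measure $\mu$. Then $\langle T_{mm}\rangle\to G(z)\ne0$. The first inequality shows that $w_t$ is bounded and tends to $\omega(z)$.

The functions $\Phi_t(w)-w$ take values in the lower half plane, so they form a normal family. The second inequality excludes divergence to infinity and shows that every limit $\Phi$ satisfies (2.3). That equation determines $\Phi$ on the open set $\omega(\mathbb C^+)$, hence everywhere. So $\mu$ is admissible and the whole sequence $\Phi_t$ converges.

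Conversely, let $\mu$ be admissible. By truncating and discretizing $\nu$, we approximate $\Phi$ locally uniformly by finite sums $w+c'+\sum_l\nu_l/(w-\beta_l)$. Choose $a_m=c'$ and place $\lfloor\nu_l/t\rfloor$ further levels at $c'+\beta_l$. A diagonal argument gives configurations with $\Phi_t\to\Phi$ as $t\to0$.

By (3.2) and Hurwitz's theorem, the equation $\Phi_t(w)=\Phi_t(w_t)$ then has a solution tending to $\omega(z)$. By uniqueness this solution is $w_t$. Hence $\langle T_{mm}\rangle\to G(z)$, and we have proved the following.

**Result 1.** *A probability measure $\mu$ is a weak limit of local level densities with $t\to0$ if and only if it is admissible. Along every such sequence of configurations, $\Phi_t\to\Phi$ locally uniformly on $\mathbb C^+$.*

The link between Pastur's equation and free infinite divisibility is known [7,16]. What we need is that no assumption on the configurations has entered.

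### B. The Ripple

Fix $K\ge1$. Consider any configuration and any real $x$ at which $w_0=\omega_t(x)$ satisfies

$$
K^{-1}\le\mathrm{Im}\,w_0\le K,\qquad \mathrm{Re}\,\Phi_t'(w_0)\ge K^{-1}. \tag{3.3}
$$

All constants in this subsection depend only on $K$, and $t$ is sufficiently small in terms of $K$.

In the disc $|w-w_0|\le\frac12\mathrm{Im}\,w_0$ we have $|w-b_j|\ge\frac12|w_0-b_j|$. Since $S(w_0)=1$, it follows that $|\Phi_t'-1|\le4$ there. Cauchy's estimates bound the higher derivatives in a smaller disc.

Put

$$
F(w)=\tfrac12(w+a_m-x)^2+t\sum_j\log(w-b_j),
$$

with principal logarithms, so that $F'=\Phi_t-x$. We shift the variables in (2.11) by $a_m$ and use the symmetry under complex conjugation:

$$
P=2\,\mathrm{Re}\int_{\mathcal C_-}\frac{e^{F/t}\,dw}{i\sqrt{2\pi t}\;w},\qquad
Q=-\frac1\pi\,\mathrm{Im}\int_{\mathcal C_+}\frac{e^{-F/t}\,dw}{\sqrt{2\pi t}\;w}. \tag{3.4}
$$

Here $\mathcal C_-$ rises vertically from the real axis, and $\mathcal C_+$ runs from $-\infty$ to $+\infty$ above the poles.

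We absorb the factor $1/w$ by setting $F_\pm=F\pm t\log w$ and $\Phi_\pm=\Phi_t\pm t/w$. The functions $\Phi_\pm$ again have the form (2.5), with the level $b_m=0$ doubled or removed. Their inverses satisfy $\omega_\pm(x)=w_0+O(t)$, by Rouché's theorem. As in Ref. [17], we choose for $\mathcal C_-$ the vertical line through the saddle point $\omega_-(x)$, and for $\mathcal C_+$ Biane's curve $\omega_+(\mathbb R)$. Fix a small $\delta>0$ depending on $K$.

On $\mathcal C_-$, Eq. (2.6) gives $\partial_v\mathrm{Re}\,F_-=-v(1-S_-)$. The function $S_-$ decreases with $v$ and equals one at the saddle point. So $\mathrm{Re}\,F_-$ increases up to that point, and is decreasing and concave beyond it. Near the saddle point its second derivative is at most $-1/2K$. The part of $\mathcal C_-$ at distance more than $\delta$ from $\omega_-(x)$ therefore contributes $O(e^{-c/t})$ times the modulus of the integrand at the saddle point, for some $c>0$.

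On $\mathcal C_+$, let $k(\xi)=F_+(\omega_+(\xi))-F_+(\omega_+(x))$. By (2.8),

$$
k'(\xi)=(\xi-x)\,\omega_+'(\xi),\qquad \mathrm{Re}\,k(\xi)\ge\tfrac14(\xi-x)^2 .
$$

An integration by parts now controls the tails without any bound on the length of the curve:

$$
\left|\int_{|\xi-x|>\delta}e^{-k/t}\,\omega_+'\,d\xi\right|
=t\left|\int_{|\xi-x|>\delta}\frac{d(e^{-k/t})}{\xi-x}\right|
\le\frac{4t}\delta\,e^{-\delta^2/4t}. \tag{3.5}
$$

This makes the estimate uniform in the distant levels.

Two short arcs near $w_0$ remain. There we use the conformal coordinate $\zeta$ defined by

$$
F(w)-F(w_0)=\zeta^2/2,\qquad \zeta'(w_0)=d:=\Phi_t'(w_0)^{1/2},\qquad \mathrm{Re}\,d>0 .
$$

The arc of $\mathcal C_-$ ends at $\zeta=\pm i\delta d+O(\delta^2+t)$, and that of $\mathcal C_+$ at $\zeta=\pm\delta/d+O(\delta^2+t)$. By (3.3) and $|d|^2\le2$, the angle $|\arg d|$ is smaller than $\pi/4$ by a fixed amount. We may thus move the arcs onto the imaginary and the real $\zeta$ axis, respectively, with exponentially small relative errors.

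Write $dw/w=\gamma\,\psi(\zeta)\,d\zeta$ with $\psi(0)=1$. Then $\gamma=1/(w_0d)$, so that $\gamma^2=-G_t'(x)$. The function $\psi$ is analytic and bounded in a fixed disc. The number $\kappa=\psi''(0)/2$ is a polynomial in $1/w_0$, $1/\Phi_t'$, $\Phi_t''$ and $\Phi_t'''$, evaluated at $w_0$. Hence $\kappa$ and $d\kappa/dx$ are bounded. The Gaussian integrals give

$$
P=2\,\mathrm{Re}\left\{\gamma e^{F(w_0)/t}\big[1-t\kappa+O(t^2)\big]\right\},
$$

$$
Q=-\frac1\pi\,\mathrm{Im}\left\{\gamma e^{-F(w_0)/t}\big[1+t\kappa+O(t^2)\big]\right\}.
$$

We insert these in (2.12) and use $2\,\mathrm{Re}\,a\,\mathrm{Im}\,b=\mathrm{Im}(ab+\bar ab)$. In the first product the terms of order $t$ cancel. In the second they only shift the phase, which becomes

$$
\Theta=-\frac2t\,\mathrm{Im}\,F(w_0)+2t\,\mathrm{Im}\,\kappa .
$$

Since $F'(w_0)=0$, the derivative of $\mathrm{Im}\,F(w_0)$ with respect to $x$ is $-v_t$. Under the sole condition (3.3) we arrive at

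$$
R'=f_t'+\frac{|G_t'|}\pi\Big(\sin\Theta+O(t^2)\Big),\qquad \Theta'=\frac{2v_t}t+O(t). \tag{3.6}
$$

For $H^{(0)}=0$ and $t=1/N$, the integrated oscillation has amplitude $1/[\pi N(4-x^2)]$, in agreement with Ref. [10].

### C. The Bound

Let $f$ be an admissible density, and suppose that $R\to f$ weakly with $t\to0$. Let $J\subset U$ be a compact interval. By Result 1, Rouché's theorem and uniqueness, $\omega_t$ continues to a complex neighborhood of $J$ and converges there to $\omega$. Thus (3.3) eventually holds on $J$ with a single $K$.

We compare $R$ with any real functions $h_t\in C^1(U)$ such that $h_t'\to f'$ locally uniformly. The choice $h_t=f$ is allowed. Equation (3.6) gives, uniformly on $J$,

$$
(R-h_t)'=\frac{|G'|}\pi\sin\Theta+o(1),\qquad t\Theta'=2v+o(1). \tag{3.7}
$$

Put $A=|G'|/2\pi v$. Apart from a remainder of length $O(t)$, we divide $J$ into intervals on which $\Theta$ increases by $2\pi$. Each has length $O(t)$. On the interval starting at $x_0$,

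$$
R-h_t=C-tA(x_0)\cos\Theta+o(t),
$$

with some constant $C$. Because $|C+u|+|C-u|\ge2|u|$, the mean of $|C-tA(x_0)\cos\Theta|$ over a period of $\Theta$ is at least $2tA(x_0)/\pi$. Moreover, $\Theta'$ is constant on the interval up to a factor $1+o(1)$. Summation gives

$$
\int_J|R-h_t|\,dx\ge\frac{2t}\pi\int_JA\,dx-o(t).
$$

We exhaust $U$ by finite unions of disjoint compact intervals. By (2.9), the resulting constant is

$$
I(f)=\frac2\pi\int_UA\,dx=\frac1{\pi^3}\int_U\frac{|G(x)|^2\,|G'(x)|}{f(x)}\,dx\ \in(0,\infty]. \tag{3.8}
$$

Finally, if $\Delta(f,t)\to0$ along a sequence, then nearly optimal configurations satisfy $R\to f$ in $L^1$. Both Result 1 and the estimate just obtained apply to them. This proves our main bound.

**Result 2.** *Let $f$ be a probability density. If $f$ is not admissible, then $\liminf_{t\to0}\Delta(f,t)>0$. If $f$ is admissible, then*

$$
\liminf_{t\to0}\frac{\Delta(f,t)}t\ \ge\ I(f). \tag{3.9}
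$$

*More generally, $\liminf t^{-1}\int_U|R-h_t|\,dx\ge I(f)$ whenever $t\to0$, $R\to f$ weakly, and the functions $h_t\in C^1(U)$ satisfy $h_t'\to f'$ locally uniformly on $U$.*

Smooth corrections to the line, including small adjustments of its center and width, therefore cannot lower the bound.

The bound also shows that an error of order $t$ requires heavy tails. Suppose that an admissible density $f$ has finite variance $\sigma^2$. Then $y(\mathrm{Im}\,\omega(iy)-y)\to\sigma^2$, and (2.6) with Fatou's lemma gives $\nu(\mathbb R)\le\sigma^2$. By (2.4) and the Cauchy–Schwarz inequality, $\omega(x)-x$ is bounded on $U$. There are two cases.

- If a component of $U$ has a finite endpoint, then $v\to0$ there, since otherwise the endpoint would belong to $U$. Near it $A\ge c|v'|/v$, which is not integrable.
- If $U=\mathbb R$, then (2.8) gives $A\ge c/(x^4f)$ for $x\ge1$. This is not integrable either, because $x^2f+1/(x^4f)\ge2/x$.

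In both cases $I(f)=\infty$. Together with the first part of Result 2, this shows that *$\Delta(f,t)/t\to\infty$ for every density of finite variance.* The Gaussian is an example. It is freely infinitely divisible [18], so by Result 1 it occurs as a line much wider than $\alpha$, but never with error $O(\alpha^2)$.

## IV. Optimal Spectra

We attain (3.9) for a class of line shapes in Sec. IV A and specialize to the Lorentzian in Sec. IV B.

### A. Construction

Let $\mu$ be admissible, and assume that

$$
\nu(db)=n(b)\,db,\qquad 0<n_-\le n(b)\le n_+<\infty\quad(b\in\mathbb R). \tag{4.1}
$$

Constants may now depend on $\mu$. By (2.6), $\mathrm{Im}\,\omega(z)-\mathrm{Im}\,z$ lies in $[\pi n_-,\pi n_+]$, and $\mathrm{Re}\,\Phi'(\omega)\ge\pi n_-/\mathrm{Im}\,\omega$. So $\omega$ is Lipschitz near the real axis, with boundary values in $\mathbb C^+$. Hence $U=\mathbb R$ and $\mu$ has a density $f$. On the real line, using also (2.8),

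$$
\pi n_-\le v\le\pi n_+,\qquad \mathrm{Re}\,\Phi'(\omega)\ge n_-/n_+,\qquad |\omega(x)|\asymp1+|x| . \tag{4.2}
$$

We cut the real axis into consecutive cells $C_j$, $j\in\mathbb Z$, each of $\nu$-mass $t$. Let $b_j$ be the center of mass of $C_j$. By sliding the partition we arrange that $b_0=0$. We keep the cells with $|j|\le M$ and define the levels

$$
a_j=a_0+b_j,\qquad a_0=c_0+\sum_{|j|\le M}\int_{C_j}\frac{b\,\nu(db)}{1+b^2}, \tag{4.3}
$$

with $m=0$.

Each cell has length at most $t/n_-$. The linear term of the Taylor expansion about $b_j$ integrates to zero, so for $\mathrm{Im}\,w\ge\pi n_-/4$,

$$
\left|\frac t{w-b_j}-\int_{C_j}\frac{\nu(db)}{w-b}\right|\le Ct^2\int_{C_j}\frac{\nu(db)}{|w-b|^3}.
$$

The omitted part of (2.4) tends to zero on bounded sets as $M\to\infty$. For all $M\ge M_0(t)$ we thus have $\Phi_t-\Phi=O(t^2)$ in the region $\mathrm{Im}\,w\ge\pi n_-/4$, $|w|\le t^{-3}$.

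Put $X=t^{-2}$. The derivative bounds at the start of Sec. III B apply to $\Phi$ as well. With (4.2) and Rouché's theorem, they give $\omega_t-\omega=O(t^2)$ in a complex neighborhood of $[-X,X]$ of fixed width. Consequently (3.3) and (3.6) hold on $[-X,X]$ with a fixed $K$. With $A_t=|G_t'|/2\pi v_t$, Cauchy's estimates yield

$$
|f_t'-f'|+|A_t-A|\le\frac{Ct^2}{1+x^2},\qquad A_t+|A_t'|+|A_t''|\le\frac C{1+x^2},\qquad |v_t'|\le C. \tag{4.4}
$$

We need one estimate for oscillating integrals. Let $q$ be continuous and $2\pi$-periodic with mean zero, and let $q_1$ be a bounded primitive of $q$. By (3.6),

$$
q(\Theta)=\frac t{2v_t}\,\frac d{dx}q_1(\Theta)+O(t^2).
$$

If $B$ and $B'$ are $O(1/(1+x^2))$, an integration by parts gives

$$
\int_x^XB\,q(\Theta)\,d\xi=O\!\left(\frac t{1+x}\right)\qquad(0\le x\le X), \tag{4.5}
$$

and likewise on the negative axis.

Now consider the remainder $E=R-f+tA_t\cos\Theta$. Equations (3.6) and (4.4) show that

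$$
E'=tA_t'\cos\Theta+O\big(t^2/(1+x^2)\big).
$$

By (4.5),

$$
E(x)=E(\pm X)+O\!\left(\frac{t^2}{1+|x|}\right)\qquad(0\le\pm x\le X). \tag{4.6}
$$

The two constants $E(\pm X)$ are controlled by positivity and normalization. Since $R\ge0$, we have $XE(\pm X)\ge-Ct^2$. Since $R$ has mass one and $f$ has mass $O(t^2)$ outside $[-X,X]$, Eq. (4.5) gives $\int_{-X}^XE\,dx\le Ct^2$. Combined with (4.6), these inequalities imply $X|E(\pm X)|=O(t^2\log(1/t))$. Therefore

$$
\int_{-X}^X|E|\,dx=O\big(t^2\log(1/t)\big).
$$

By normalization, the mass of $R$ outside $[-X,X]$ obeys the same bound. Finally, (4.4) and (4.5) with $q=|\cos|-2/\pi$ give

$$
\int_{-X}^XtA_t|\cos\Theta|\,dx=tI(f)+O(t^2).
$$

Together with Result 2, we obtain the following.

**Result 3.** *Let $f$ be admissible and satisfy (4.1). As $t\to0$, the spectra (4.3) with $M\ge M_0(t)$ satisfy*

$$
\int|R-f|\,dx=t\,I(f)+O\big(t^2\log(1/t)\big). \tag{4.7}
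$$

*For these line shapes $I(f)$ is finite, and $\Delta(f,t)/t\to I(f)$.*

### B. The Picket Fence

For the Lorentzian of full width $\Gamma$ we have $G(z)=1/(z+i\Gamma/2)$ and $\Phi(w)=w-i\Gamma/2$. Thus $c_0=0$ and $n=\Gamma/2\pi$. The construction (4.3) produces equidistant levels with spacing $D=2\pi t/\Gamma$, as the golden rule requires. Since $|G|^2/f=2\pi/\Gamma$ and $\int|G'|\,dx=2\pi/\Gamma$,

$$
t\,I(f)=\frac{4t}{\pi\Gamma^2}=\frac{2\alpha^2}{\pi\Gamma^2}=\frac2{\pi^3\lambda^2}. \tag{4.8}
$$

This proves (1.1). The relative amplitude of the ripple is $tA/f=1/\pi^2\lambda^2$ along the whole line.

This amplitude can be checked without saddle points. Rescale to $D=1$, so that $t=\lambda^2/2$, and put $s=i\tau$ with $0<\tau\le2\pi$ in (2.10). Take as contour the lines $\mathrm{Im}\,z=\pm h$ with $h>t\tau$. As $M\to\infty$, the ratio $p(z+it\tau)/p(z)$ converges boundedly on these lines to $\sin\pi(z+it\tau)/\sin\pi z$.

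The upper line can be pushed to $+i\infty$ and contributes nothing. On the lower line the limit is a power series in $e^{-2\pi iz}$ with constant term $e^{-\pi t\tau}$. For $\tau\le2\pi$ only this term contributes. The residues at $0$ and $-it\tau$ give

$$
\lim_{M\to\infty}\int e^{i\tau x}R(x)\,dx=e^{-\pi t\tau}\,\frac{\sinh(t\tau^2/2)}{t\tau^2/2}. \tag{4.9}
$$

At the Heisenberg time $\tau=2\pi$ this equals $(1-e^{-2\pi^2\lambda^2})/2\pi^2\lambda^2$. For large $\lambda$ it is half the relative amplitude found above, as it should be for a cosine modulation.

## V. Summary and Discussion

We have bounded the accuracy of smooth approximations to the local level density of Ref. [4], for lines much wider than $\alpha$. Only freely infinitely divisible shapes can be approached. For these, the error is asymptotically at least $\frac12\alpha^2I(f)$, however many unperturbed levels there are and however they are placed. Under condition (4.1) the constant is exact. In particular, no spectrum improves on the picket fence as a source of Breit–Wigner lines, to leading order in $1/\lambda^2$.

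The ripple is a small correction to the density but not to its slope. By (3.7), the slope oscillates with amplitude $|G'|/\pi$, which is never smaller than $|f'|$. The saddle point approximation thus misses the derivative of the local density at leading order.

Three restrictions remain. First, the matrix $H^{(0)}$ is fixed. An additional average over it can wash out the phase $\Theta$, and our bound does not apply to that average. Second, the factorization (2.12) relies on unitary symmetry, so we make no claim for orthogonal or symplectic admixtures. Third, outside the class (4.1) we have proved only the lower bound. The true rate for shapes with $I(f)=\infty$, such as the Gaussian, is left open.
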